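# The Pass Complexity of Exact Model Identification for the Lasso, Support Vector Machines and Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data do not fit in memory, a sparse model is usually trained by scanning them repeatedly until the few relevant features or examples have been isolated. For $n$ items in dimension $d$ and $M$ bits of memory, Clarkson's algorithm finds the exact solution in $O(d\log n/\log M)$ passes. Known lower bounds match this only in constant dimension. They leave open whether polylogarithmically many passes suffice with memory polynomial in $d$. We show that they do not, and we determine the optimal number of passes up to a constant factor. For the Lasso and the support vector machine with $s$ active items it is $\Theta(s\log n/\log M)$, and for linear programming it is $\Theta(d\log n/\log M)$. These bounds hold for every memory size between a fixed polynomial in the size of one item and $n/s^4$, where $s=d$ for linear programs. The lower bound is unconditional and applies to all randomized algorithms. We also show that polynomially many passes remain necessary for linear classification with an inverse-polynomial margin.

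## 1 Introduction

Many models in machine learning are determined by a small part of their training data. Three standard examples are linear programming (LP), the hard-margin support vector machine (SVM) and the Lasso. Given $a_1,\dots,a_n\in\mathbb R^d$, they are

$$\min_{\xi\in\mathbb R^d}\ \langle c,\xi\rangle\quad\text{s.t. }\langle a_i,\xi\rangle\ge b_i\ \text{ for all } i, \tag{LP}$$

$$\min_{\theta\in\mathbb R^d}\ \tfrac12\|\theta\|^2\quad\text{s.t. }\langle a_i,\theta\rangle\ge 1\ \text{ for all } i, \tag{SVM}$$

$$\min_{x\in\mathbb R^n}\ \tfrac12\Big\|y-\sum_i x_ia_i\Big\|^2+\lambda\|x\|_1. \tag{Lasso}$$

An *item* is a constraint in (LP), an example multiplied by its label in (SVM), and a feature column in (Lasso). We consider $n\gg d$. Once the items that are active at the optimum are known, the rest can be discarded.

Working set methods [12, 13, 17] and safe screening rules [8, 9] exploit this fact. They alternate between solving a reduced problem and scanning the data. On large data sets the scans dominate the cost, so it is natural to ask how many are necessary.

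Chan and Chen [4] studied this question for linear programs in fixed dimension. Assadi, Karpov and Zhang [2] implemented Clarkson's algorithm [5] with $O(dr)$ passes and memory $n^{1/r}$ times a polynomial in the item size and $\log n$. Their result covers (LP) and (SVM). Interior point methods reach accuracy $\epsilon$ for (LP) in $\tilde O(\sqrt d\log(1/\epsilon))$ passes [15]. However, this count depends on the precision that the instance requires.

On the other side, $r$ passes require $n^{\Omega(1/r)}/\mathrm{poly}(r)$ bits for linear programs in constant dimension [2, 11]. This bound does not grow with $d$. Linear separation needs nearly quadratic memory in one pass [6], and weighted minimum cut needs polynomially many passes with subquadratic memory [1]. Neither result restricts an algorithm with, say, $d^{10}$ bits. To our knowledge, the factor $d$ between the bounds of [2] has remained open.

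In this paper, we close this gap. Independent copies of a low-dimensional hard instance do not help, because an algorithm can solve them all in the same passes. We therefore make the copies sequential. Each copy uses six variables and holds many search trees, and the solution of one copy selects the tree that matters in the next. Table 1 compares the results.

**Table 1:** Passes needed for an exact solution with $M$ bits, in the memory range of Corollary 1.

| Result | Problem | Passes |
|---|---|---|
| Upper bound [2, 5] | LP, SVM | $O(d\log n/\log M)$ |
| Lower bound [2, 11] | LP | $\Omega(\log n/\log M)$ |
| This paper | LP | $\Theta(d\log n/\log M)$ |
| This paper | SVM and Lasso with $s$ active items | $\Theta(s\log n/\log M)$ |

**Contributions.**

- We prove that identifying $s$ active items takes $\Omega(s\log n/\log M)$ passes. This holds for nondegenerate instances, and even if the algorithm may return a superset of size $M$. In particular, $\Omega(s)$ passes are needed with $n/s^4$ bits.
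- We check that Clarkson's method attains this bound in terms of $s$, without knowing $s$. No working set or screening method can therefore improve on its worst-case number of passes by more than a constant factor.
- We prove that deciding linear separability takes $\tilde\Omega(d^{1/3})$ passes with any polynomial memory, even when the margin is inverse polynomial. This last bound is not claimed to be tight.

## 2 Preliminary

### 2.1 Notations and Background

We write $\|\cdot\|$ for the Euclidean norm and $\log$ for the base-two logarithm. We use the standard optimality conditions.

- A point $\theta$ solves (SVM) if and only if it is feasible and is a nonnegative combination of the $a_i$ with $\langle a_i,\theta\rangle=1$.
- A point $x$ solves (Lasso) if and only if the residual $\theta=y-\sum_i x_ia_i$ satisfies $|\langle a_i,\theta\rangle|\le\lambda$ for all $i$, with $\langle a_i,\theta\rangle=\lambda\operatorname{sgn}(x_i)$ whenever $x_i\neq0$. All solutions have the same residual.

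In both cases the optimal $\theta^*$ is the Euclidean projection of a point $y$ onto an intersection $\bigcap_iC_i$. For (SVM), $y=0$ and $C_i=\{\theta:\langle a_i,\theta\rangle\ge1\}$. For (Lasso), $C_i=\{\theta:|\langle a_i,\theta\rangle|\le\lambda\}$.

### 2.2 Definitions and Assumptions

**Definition 1 (Active set).** The active set $S^*$ consists of the items whose constraints are tight at the optimum $\xi^*$ of (LP), or at $\theta^*$ for (SVM) and (Lasso). An instance is *nondegenerate* if these $a_i$ are linearly independent and their multipliers, or Lasso coefficients, are all nonzero.

**Definition 2 (Multi-pass algorithm).** The algorithm knows $c$, $y$ and $\lambda$ in advance. It makes $P\ge1$ passes over a stream of at most $n$ items in a fixed order, and keeps $M$ bits between consecutive items. Computation and access to a random string are free. The output is a function of the final state and the random string. The algorithm *identifies the model* if it outputs at most $M$ stream positions that include $S^*$. It must succeed with probability at least $2/3$ on every instance.

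**Assumption 1.** The instance has a unique solution and $|S^*|\le s\le d$. Its entries are rationals of at most $B$ bits.

## 3 Proposed Method

We first build the hard instances and then describe the algorithm that matches them.

**Chained Search Trees.** Fix integers $k,h\ge1$ and $N\ge2$, and put

$$L=kh,\qquad H=N^h,\qquad W=16H^3,\qquad \Sigma=\{0,\dots,N-1\}.$$

For each stage $t\in\{1,\dots,k\}$ and level $\ell\in\{1,\dots,h\}$ there is a table $F_{t,\ell}:\{0,\dots,N^\ell-1\}\to\Sigma$. We give it the number $(t-1)h+\ell$. Bob holds the odd-numbered tables and Alice holds the even-numbered ones.

We identify a string over $\Sigma$ with the integer it represents in base $N$, most significant digit first. The tables define pointers $z_0=0$ and

$$z_{(t-1)h+\ell}=F_{t,\ell}\big(z_{(t-1)h},\dots,z_{(t-1)h+\ell-1}\big). \tag{1}$$

The *input* of stage $t$ is $\zeta_t=z_{(t-1)h}$. Its *leaf* is the $h$-digit integer $j_t=(z_{(t-1)h},\dots,z_{th-1})$. Thus $\zeta_{t+1}=F_{t,h}(j_t)$.

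**Convex Encoding of a Stage.** Let $\varepsilon_\ell=(2N)^{h-\ell}$. For $u\in[-\frac12,H-\frac12)$ let

$$J_\ell(u)=\big\lfloor (u+\tfrac12)/N^{h-\ell}\big\rfloor,$$

which consists of the first $\ell$ digits of the integer nearest to $u$. Define

$$\varphi_{t,\ell}(u)=\varepsilon_{\ell+1}\big(NJ_\ell(u)-F_{t,\ell}(J_\ell(u))\big)\qquad(\ell<h),$$

$$\varphi_{t,h}(u)=J_h(u)+\tfrac14\operatorname{sgn}\big(u-J_h(u)\big),$$

$$\psi(x)=\varepsilon_1\big\lfloor(x+\tfrac12)/N^{h-1}\big\rfloor\qquad\big(-2H-\tfrac12\le x<H-\tfrac12\big).$$

These step functions are nondecreasing. For $\ell<h$, this is because $NJ-F_{t,\ell}(J)$ grows by at least one when $J$ does. The function $\varphi_{t,h}$ jumps by $\frac12$ at each integer and half-integer. All the others jump only at half-integers.

Let $P_t$, $Q_t$ and $\Psi$ be the antiderivatives, vanishing at $0$, of

$$\sum_{\ell\equiv h\ (\mathrm{mod}\ 2)}\varphi_{t,\ell},\qquad \sum_{\ell\not\equiv h\ (\mathrm{mod}\ 2)}\varphi_{t,\ell},\qquad\psi,$$

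respectively. They are convex and piecewise linear, and we extend each to $\mathbb R$ as the maximum of its affine pieces. Each of $P_t$ and $Q_t$ depends on the tables of only one player. Hiding a recursive search in two convex curves is the idea of the planar lower bound in [2]. The new function $\Psi$ lets another variable choose the root of the search.

**The Linear Program.** Stage $t$ has variables $u_t,p_t,q_t,r_t,v_t,w_t$. With $v_0=w_0=0$, its constraints are

$$p_t\ge P_t(u_t),\qquad q_t\ge Q_t(u_t),\qquad r_t\ge\Psi\big(u_t-2N^{h-1}(v_{t-1}-w_{t-1})\big), \tag{2}$$

$$v_t\ge N(2ju_t-j^2)+F_{t,h}(j),\qquad w_t\ge N(2ju_t-j^2)\qquad(0\le j<H). \tag{3}$$

Each inequality in (2) stands for one linear constraint per distinct affine piece. The objective is

$$\langle c,\xi\rangle=\sum_{t=1}^k\big[\omega_t(p_t+q_t+r_t)+\nu_t(v_t+w_t)\big],\qquad \nu_t=W^{2(k-t)},\quad\omega_t=W\nu_t. \tag{4}$$

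We write the constraints as $\langle a_i,\xi\rangle\ge b_i$, with coefficient $1$ on the left-hand variable. Simulating a sequential computation by a linear program goes back to [7], and geometric weights are used to order pointers in [1].

**Property 1.** Every constraint depends on the tables of at most one player. The objective, the constraints on $r_t$ and $w_t$, and the number of constraints of each kind do not depend on the tables.

The last claim holds because the locations of the jumps are fixed.

**The Matching Algorithm.** Algorithm 1 is Clarkson's reweighting method [5] in the streaming form of [2], written for the projection problems of Section 2.1.

> **Algorithm 1** (reweighted working sets)
>
> **Input:** an integer $\rho\ge8$. Set $m=\rho d^2$.
>
> For $t=1,2,\dots$:
> 1. Make one pass. Give item $i$ the weight $\rho^{\#\{t'<t:\ \theta_{t'}\notin C_i\}}$, and draw $m$ independent items in proportion to their weights by reservoir sampling.
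> 2. If $t>1$, use the same pass to test $\theta_{t-1}$ and record up to $d$ items that are tight at it. If $\theta_{t-1}$ is feasible, output it with these items and stop.
> 3. Let $\theta_t$ be the projection of $y$ onto the intersection of the sampled sets $C_i$.

## 4 Theoretical Analysis

After three lemmas, we solve the hard instances explicitly and derive the pass complexity. We then treat polynomial margins.

### 4.1 Useful Lemmas

The first lemma adapts the round-by-round analysis of pointer chasing [19, 20] and tree pointer jumping [3] to the process (1).

**Lemma 1.** *Let all table entries be independent and uniform in $\Sigma$. Consider a deterministic protocol in which the players alternate messages of $M$ bits, with Alice first. Let $1\le i\le L$, and let $K\subseteq\Sigma$ be determined by the first $i$ messages, with $|K|\le\kappa$. Then*

$$\Pr(z_i\in K)\le\frac{\kappa}{N}+\sqrt{\frac{i^3M}{2N}}.$$

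*Proof.* Let $\Pi_i$ denote the first $i$ messages and put $R_i=(\Pi_i,z_1,\dots,z_{i-1})$. Let $\delta_i$ be the expected total variation distance between the law of $z_i$ given $R_i$ and the uniform law. It suffices to prove $\delta_i\le\sqrt{i^3M/(2N)}$. We have $\delta_1=0$, since Alice sends the first message and Bob's tables determine $z_1$.

A value of $R_i$ is specified by a conjunction of conditions, each involving the tables of one player. The two players' inputs are therefore independent given $R_i$.

Fix $i<L$. For $a\in\Sigma$, let $T_a$ be the entry of table $i+1$ that (1) would read if $z_i$ were replaced by $a$. Then $z_{i+1}=T_{z_i}$. Given $R_i$, the vector $T=(T_a)_a$ depends only on the input of the owner of table $i+1$. The other player owns table $i$ and sends message $i+1$. Hence $z_i$ and that message are jointly independent of $T$ given $R_i$.

Let $\tau(R_i,a)\in[0,1]$ be the total variation distance between the law of $T_a$ given $R_i$ and the uniform law. The independence just shown gives

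$$\delta_{i+1}=\mathbb E\,\tau(R_i,z_i)\le\delta_i+\frac1N\sum_{a}\mathbb E\,\tau(R_i,a).$$

The vector $T$ is uniform on $\Sigma^N$ and independent of $z_1,\dots,z_{i-1}$. Measuring information in nats, we get

$$\sum_aI(T_a;R_i)\le I(T;R_i)=I(T;\Pi_i\mid z_1,\dots,z_{i-1})\le iM.$$

The inequalities of Pinsker and Jensen now give $\delta_{i+1}\le\delta_i+\sqrt{iM/(2N)}$. Summing over $i$ proves the lemma. ∎

**Lemma 2.** *If $|u-j_t|<\frac12$, then*

$$\sum_{\ell=1}^h\varphi_{t,\ell}(u)=\varepsilon_1\zeta_t+\tfrac14\operatorname{sgn}(u-j_t),\qquad \psi\big(u-2N^{h-1}\zeta_t\big)=-\varepsilon_1\zeta_t.$$

*Proof.* Here $J_\ell=J_\ell(u)$ is the $\ell$-digit prefix of $j_t$, so $J_1=\zeta_t$ and $J_h=j_t$. For $\ell<h$, (1) gives $F_{t,\ell}(J_\ell)=J_{\ell+1}-NJ_\ell$. Therefore

$$\varphi_{t,\ell}(u)=\varepsilon_{\ell+1}(2NJ_\ell-J_{\ell+1})=\varepsilon_\ell J_\ell-\varepsilon_{\ell+1}J_{\ell+1}.$$

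These terms telescope to $\varepsilon_1\zeta_t-j_t$. Adding $\varphi_{t,h}(u)$ gives the first identity. For the second, $\psi(u-2N^{h-1}\zeta_t)=\varepsilon_1(J_1-2\zeta_t)=-\varepsilon_1\zeta_t$. ∎

**Remark 1.** When $v_{t-1}-w_{t-1}=\zeta_t$, the slopes of the three functions in (2) add up to $\frac14\operatorname{sgn}(u_t-j_t)$ near $j_t$. Their sum is thus minimized at the leaf. The constraints (3) then pass the next input on as $v_t-w_t$.

Define the point $\xi^*$ by

$$u_t=j_t,\quad p_t=P_t(j_t),\quad q_t=Q_t(j_t),\quad r_t=\Psi(j_t-2N^{h-1}\zeta_t),\quad v_t=Nj_t^2+\zeta_{t+1},\quad w_t=Nj_t^2.$$

**Lemma 3.** *The program has at most $8kH$ constraints. Each $a_i$ has at most four nonzero entries. These entries and $b_i$ are multiples of $\frac18$ of magnitude at most $W$. Moreover, $\|\xi^*\|_\infty\le W$.*

*Proof.* The functions $P_t$, $Q_t$ and $\Psi$ have at most $2H$, $H$ and $3N$ pieces, and (3) adds $2H$ constraints.

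We have $|\varphi_{t,\ell}|\le2^{h-\ell-1}H$ for $\ell<h$, $|\varphi_{t,h}|\le H$ and $|\psi|\le(2N)^h$. Since $2^h\le H$, the three functions have slopes of magnitude at most $H^2$. The slopes are multiples of $\frac14$, and the breakpoints are multiples of $\frac12$ in $[-3H,3H]$. The intercepts are therefore multiples of $\frac18$ of magnitude at most $6H^3$.

The coefficients of $v_{t-1}$ and $w_{t-1}$ in (2) are integers of magnitude at most $2N^{h-1}H^2\le H^3$. The data in (3) are integers of magnitude at most $2H^3$. The same estimates bound the coordinates of $\xi^*$ by $3H^3$. ∎

### 4.2 Exact Solutions

#### 4.2.1 Optimality Results

**Lemma 4.** *The point $\xi^*$ is the unique optimum of (2)–(4). Its set $S$ of tight constraints has $6k$ elements, with linearly independent normals, and*

$$c=\sum_{i\in S}\mu_ia_i\qquad\text{with all }\mu_i\ge\tfrac12.$$

*In each of the two families in (3), only the constraint with $j=j_t$ is tight.*

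*Proof.* At $\xi^*$ we have $v_{t-1}-w_{t-1}=\zeta_t$, so the three relations in (2) hold with equality. The integer $j_t$ is a breakpoint of $P_t$, so exactly two pieces of $P_t$ are tight. The breakpoints of $Q_t$ and $\Psi$ are half-integers, so each has exactly one tight piece.

The slacks in (3) are

$$N(j-j_t)^2+F_{t,h}(j_t)-F_{t,h}(j)\qquad\text{and}\qquad N(j-j_t)^2.$$

Both vanish for $j=j_t$ and are positive otherwise. Thus $\xi^*$ is feasible and $|S|=6k$.

Write the tight slopes of $P_t$ as $\alpha_t\pm\frac14$, and that of $Q_t$ as $\beta_t$. By Lemma 2, $\alpha_t+\beta_t=\varepsilon_1\zeta_t$, and the tight slope of $\Psi$ is $-\varepsilon_1\zeta_t$. Put $\kappa_t=2N^{h-1}\varepsilon_1\zeta_{t+1}\omega_{t+1}$ for $t<k$ and $\kappa_k=0$. We assign multipliers to the tight constraints as follows.

| Linear form $\langle a_i,\xi\rangle$ | Multiplier $\mu_i$ |
|---|---|
| $p_t-(\alpha_t+\frac14)u_t$ | $\omega_t/2-8Nj_t\nu_t$ |
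| $p_t-(\alpha_t-\frac14)u_t$ | $\omega_t/2+8Nj_t\nu_t$ |
| $q_t-\beta_tu_t$ | $\omega_t$ |
| $r_t+\varepsilon_1\zeta_t\big(u_t-2N^{h-1}(v_{t-1}-w_{t-1})\big)$ | $\omega_t$ |
| $v_t-2Nj_tu_t$ | $\nu_t+\kappa_t$ |
| $w_t-2Nj_tu_t$ | $\nu_t-\kappa_t$ |

In the weighted sum over all stages, $p_t$, $q_t$ and $r_t$ have coefficient $\omega_t$. The fourth row of stage $t+1$ cancels the terms $\pm\kappa_t$, so $v_t$ and $w_t$ have coefficient $\nu_t$. The coefficient of $u_t$ is

$$\omega_t(-\alpha_t-\beta_t+\varepsilon_1\zeta_t)+4Nj_t\nu_t-4Nj_t\nu_t=0.$$

Hence $\sum_{i\in S}\mu_ia_i=c$.

Since $8Nj_t\le8H^2\le W/4$, the first two multipliers are at least $\omega_t/4$. Since $\varepsilon_1\le H^2/4$, we have $0\le\kappa_t\le\nu_t/32$. So all multipliers are at least $\frac12$.

The values of the first two forms determine $u_t$ and $p_t$. The other forms then determine all $q_t,v_t,w_t$, and finally all $r_t$. The normals are therefore independent.

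Every feasible $\xi$ satisfies

$$\langle c,\xi-\xi^*\rangle=\sum_{i\in S}\mu_i\big(\langle a_i,\xi\rangle-b_i\big)\ge0.$$

Equality makes every constraint of $S$ tight, and hence forces $\xi=\xi^*$. ∎

We next turn the program into a Lasso and an SVM, one item at a time. This is an explicit case of exact regularization of linear programs [16]. Put $D=6k$ and $\Gamma=D(16W)^{D+1}$.

**Lemma 5.** *The following instances are nondegenerate, have unique solutions, and have active set $S$.*

1. *The Lasso with $y=\Gamma c$, $\lambda=1$ and features $a_i/\sigma_i$, where $\sigma_i=10W^2-b_i$.*
2. *The SVM with examples $a_i/\sigma_i'$, where $\sigma'_i=\Gamma\langle a_i,c\rangle+b_i$. Its solution is $\Gamma c+\xi^*$.*

*Proof.* Let $A_S$ be the matrix with rows $a_i$, $i\in S$. The matrix $8A_S$ is integral and nonsingular, and its rows have norm at most $16W$. By Cramer's rule and Hadamard's inequality, the entries of $A_S^{-1}$ have magnitude at most $8(16W)^{D-1}$.

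So any $g$ with $\|g\|_\infty\le11W^2$ can be written as $\sum_{i\in S}\tau_ia_i$ with

$$|\tau_i|\le88DW^2(16W)^{D-1}<\Gamma/2.$$

Together with Lemma 4, this shows that

$$\Gamma c+g\ \text{ is a combination of }(a_i)_{i\in S}\text{ with positive coefficients}. \tag{5}$$

Let $\Delta_i=\langle a_i,\xi^*\rangle-b_i$. By Lemmas 3 and 4, $0\le\Delta_i\le5W^2$, and $\Delta_i=0$ exactly on $S$.

*Lasso.* Let $e$ be $0$ on the coordinates $u_t$ and $1$ elsewhere. Then $\langle a_i,e\rangle=1$ for all $i$, because the coefficients of $v_{t-1}$ and $w_{t-1}$ in (2) cancel. Put $\theta=10W^2e-\xi^*$. Since $\sigma_i\ge9W^2$,

$$\langle a_i/\sigma_i,\theta\rangle=1-\Delta_i/\sigma_i\in(0,1],$$

and this equals $1$ exactly on $S$.

By (5) with $g=-\theta$, we have $y-\theta=\sum_{i\in S}x_ia_i/\sigma_i$ with all $x_i>0$. So $x$ satisfies the optimality conditions. Any other solution has the same residual and is therefore supported on $S$. By linear independence it equals $x$.

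*SVM.* The vector $c$ vanishes on the coordinates $u_t$ and gives equal weights to $v_t$ and $w_t$. So $\langle a_i,c\rangle$ is the weight of the left-hand variable of constraint $i$. This is at least $1$, and hence $\sigma_i'>0$.

For $\theta=\Gamma c+\xi^*$ we get $\langle a_i/\sigma'_i,\theta\rangle=1+\Delta_i/\sigma_i'$. Thus $\theta$ is feasible and tight exactly on $S$. By (5) with $g=\xi^*$, it is optimal and its multipliers are positive. ∎

#### 4.2.2 Model Identification

**Theorem 1.** *Let $k,h,M\ge1$, $N=8(kh)^3M$ and $n\ge9kN^h$. For each of (LP), (SVM) and (Lasso) in dimension $6k$, an algorithm with $M$ bits that identifies the model, or outputs the optimal solution, makes at least $kh/2$ passes. This holds even on nondegenerate instances with $|S^*|=6k$ and $B=O(k\log n)$.*

*Proof.* Draw the tables uniformly, and form the instance of Lemma 4 or Lemma 5. By Lemma 3 it has at most $n$ items. Since $W\le16n^3$, its entries have $O(k\log n)$ bits.

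Stream the items for $r_t$ and $w_t$ first, then Alice's items, then Bob's. The maps in Lemma 5 act on each item separately, so by Property 1 both players can generate their parts and know their positions.

Suppose an algorithm succeeds with $P<kh/2$ passes. By averaging, fix its random string so that it succeeds with probability at least $2/3$ over the tables. The players simulate it by sending the memory state after their parts of each pass, with Alice also processing the initial public part. This takes $2P\le L-1$ messages, and the last message determines the output.

The set $S$ contains the constraint on $w_k$ with $j=j_k$, and the constraints on $w_k$ occupy known positions. A successful list thus yields at most $M$ candidates for $j_k\bmod N=z_{L-1}$. The optimal solution determines $j_k$ outright: it is the coordinate $u_k$ for (LP) and (SVM), and it can be read from the support for (Lasso).

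Lemma 1 with $i=L-1$ bounds the success probability by

$$\frac MN+\sqrt{\frac{L^3M}{2N}}\le\frac18+\frac14<\frac23,$$

which is a contradiction. ∎

**Remark 2.** The proof uses only the messages. The same bound, up to a constant factor, therefore holds for the number of communication rounds when the items are split between two machines that exchange $M$ bits per round.

**Theorem 2.** *Under Assumption 1, Algorithm 1 finds $\theta^*$ and $S^*$ for (SVM) and (Lasso), with probability at least $2/3$, within*

$$\lceil2s\log(3n)/\log\rho\rceil+1$$

*passes and with $O(d^3B(\rho+\log n))$ bits.*

*Proof.* We follow Clarkson's argument [5], keeping $s$ separate from $d$. By the optimality conditions and Carathéodory's theorem, the projection for any list of items is determined by at most $d$ of them.

Consider $m+1$ independent draws. A draw that is violated by the projection for the other $m$ must belong to every determining subset, so there are at most $d$ such draws. By symmetry, $\theta_t$ violates an expected fraction at most $d/(m+1)$ of the weight (see [10]).

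For the analysis, continue the iteration without stopping. Let $Z_t$ be the total weight after $t$ iterates. Then

$$\mathbb E Z_T\le n\Big(1+\frac{\rho d}{m+1}\Big)^T\le ne^{T/d}.$$

The point $\theta^*$ is also the unique projection of $y$ onto $\bigcap_{i\in S^*}C_i$, and $\|\theta_t-y\|\le\|\theta^*-y\|$. So every $\theta_t\ne\theta^*$ violates an item of $S^*$. If the first $T$ iterates all differ from $\theta^*$, then $Z_T\ge\rho^{T/s}$. By Markov's inequality this has probability at most

$$n(e/\rho)^{T/s}\le n\rho^{-T/(2s)},$$

which is at most $\frac13$ for $T=\lceil2s\log(3n)/\log\rho\rceil$. One more pass verifies the last iterate.

The algorithm stores $\rho d^2$ sampled items, at most $d$ determining items for each of the $T=O(d\log n)$ iterates, the recorded tight items, and a running total of the weights. This gives the memory bound. The Lasso coefficients can then be computed in memory from the items of $S^*$. ∎

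#### 4.2.3 Overall Complexity

**Corollary 1.** *There is an absolute constant $C$ with the following property. Let $6\le s\le d$, $B\ge Cs\log n$ and $s\log n\le M\le n/s^4$. Consider (SVM) or (Lasso) under Assumption 1, or (LP) with $s=d$. Identifying the model, or computing the solution, with $M$ bits requires at least*

$$\frac{s\log n}{240\log M}$$

*passes. If also $M\ge(dB)^C$, the optimal number of passes is $\Theta(s\log n/\log M)$.*

*Proof.* Take $k=\lfloor s/6\rfloor$ and $h=\max\{1,\lfloor\log n/(5\log M)\rfloor\}$. We check the hypothesis of Theorem 1.

- If $h=1$, then $9kN=72k^4M\le s^4M\le n$.
- If $h>1$, then $kh\le M/6$ and $N\le M^4/27$. Hence $9kN^h\le M^{5h}\le n$.

For (SVM) and (Lasso), pad the dimension to $d$ with zero coordinates. For (LP), add at most five variables, each with cost $1$ and a nonnegativity constraint. The stream still fits, since $8kH+5\le9kH$. As $k\ge s/12$ and $h\ge\log n/(10\log M)$, Theorem 1 gives the lower bound.

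For (SVM) and (Lasso), the upper bound is Theorem 2 with $\rho=\lfloor\sqrt M\rfloor$. For (LP), the algorithm of [2] finds the optimum with high probability in $O(dr)$ passes and $n^{1/r}\operatorname{poly}(d,B,\log n)$ bits. Take $r=\lceil2\log n/\log M\rceil$ and list $S^*$ in one further pass. ∎

**Remark 3.** In our (LP) and (Lasso) instances the streamed entries have only $O(\log n)$ bits. The fixed vectors $c$ and $y$, however, have an exponential dynamic range. Some use of high precision is unavoidable, because inverse-polynomial accuracy for (LP) is attainable in $\tilde O(\sqrt d)$ passes [15].

### 4.3 Polynomial Margins

Polynomially many passes are needed even without high precision. We combine Lemma 1 with a chain of nearly orthogonal vectors. Such chains come from oracle lower bounds [18]; see [14] for oracle bounds on linear separability.

**Theorem 3.** *Let $L\ge2$, $M\ge1$ and $N=50L^3M$. Let $d-1$ be a power of four with $d-1\ge128L^3\ln(40LN)$. For streams of at most $LN$ vectors in the unit ball of $\mathbb R^d$, an algorithm with $M$ bits needs more than $L/2$ passes to distinguish the following cases.*

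1. *No $\theta$ satisfies $\langle a_i,\theta\rangle>0$ for all $i$.*
2. *Some unit vector $\theta$ satisfies $\langle a_i,\theta\rangle\ge1/(14L^{3/2})$ for all $i$.*

*Proof.* Use (1) with $h=1$ and $k=L$, so that $z_t=F_t(z_{t-1})$ for uniformly random tables $F_t$. Let $e_0$ be the first coordinate vector. For $1\le t\le L$ and $j\in\Sigma$, draw public independent vectors $g_{t,j}$ with first coordinate $0$ and other coordinates uniform in $\{\pm(d-1)^{-1/2}\}$.

The stream consists of the following vectors, each divided by $3$:

$$g_{1,z_1}-e_0,$$

$$g_{t,F_t(j)}-g_{t-1,j}+e_0/L\qquad(2\le t\le L,\ j\in\Sigma),$$

$$-g_{L,j}+e_0/L\qquad(j\in\Sigma\text{ odd}).$$

They lie in the unit ball, and each depends on the tables of at most one player. We order them by owner as before.

If $z_L$ is odd, the $L+1$ vectors along the pointer path sum to zero. So case 1 holds.

Suppose $z_L$ is even, and put $\theta=e_0+2\sum_tg_{t,z_t}$. Write

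$$\langle g_{t,j},\theta\rangle=2\cdot\mathbf 1[j=z_t]+E_{t,j}.$$

Given the tables and $g_{t,j}$, the error $E_{t,j}$ is a sum of at most $L(d-1)$ independent signs of magnitude $2/(d-1)$. Hoeffding's inequality gives

$$\Pr\Big(|E_{t,j}|>\frac1{4L}\Big)\le2e^{-(d-1)/(128L^3)}\le\frac1{20LN}.$$

With probability at least $19/20$, all errors are therefore at most $1/(4L)$.

On this event every listed vector has inner product at least $1/(2L)$ with $\theta$. For the second family, this uses that $j=z_{t-1}$ implies $F_t(j)=z_t$. For the third, it uses $j\ne z_L$. Also,

$$\|\theta\|^2=1+2\sum_t\langle g_{t,z_t},\theta\rangle\le4L+\tfrac32\le5L.$$

After normalization the margin is at least $1/(6\sqrt5\,L^{3/2})\ge1/(14L^{3/2})$, so case 2 holds.

A correct algorithm thus finds the parity of $z_L$ with probability at least $\frac23\cdot\frac{19}{20}>0.6$. With at most $L/2$ passes it yields a protocol of at most $L$ messages. For every fixed choice of the vectors and the random string, Lemma 1 bounds the success probability by $\frac12+\sqrt{L^3M/(2N)}=0.6$. This is a contradiction. ∎

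**Remark 4.** For $M=\operatorname{poly}(d)$, Theorem 3 gives $\Omega((d/\log d)^{1/3})$ passes. The instances have polynomially many examples, entries of $O(\log d)$ bits, and margin $\Omega(d^{-1/2})$ in the separable case.

## 5 Conclusion

We determined how many passes a memory-limited algorithm needs to identify an exact sparse model. The answer is $\Theta(s\log n/\log M)$ for the Lasso and the SVM, and $\Theta(d\log n/\log M)$ for linear programming, so Clarkson's method is optimal in growing dimension as well. These results concern worst-case stream order and memory above a fixed polynomial in the item size. At inverse-polynomial precision we proved a lower bound of $\tilde\Omega(d^{1/3})$ passes, and the gap to the $\tilde O(\sqrt d)$ upper bound remains open.

## References

[1] S. Assadi, Y. Chen, and S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. *STOC*, 2019.

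[2] S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.

[3] A. Chakrabarti, G. Cormode, and A. McGregor. Robust lower bounds for communication and stream computation. *STOC*, 2008.

[4] T. M. Chan and E. Y. Chen. Multi-pass geometric algorithms. *Discrete & Computational Geometry*, 2007.

[5] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

[6] Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

[7] D. Dobkin, R. J. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 1979.

[8] L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination in sparse supervised learning. *Pacific Journal of Optimization*, 2012.

[9] O. Fercoq, A. Gramfort, and J. Salmon. Mind the duality gap: safer rules for the Lasso. *ICML*, 2015.

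[10] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.

[11] S. Guha and A. McGregor. Tight lower bounds for multi-pass stream computation via pass elimination. *ICALP*, 2008.

[12] T. Joachims. Making large-scale SVM learning practical. In *Advances in Kernel Methods*, 1999.

[13] T. B. Johnson and C. Guestrin. Blitz: a principled meta-algorithm for scaling sparse optimization. *ICML*, 2015.

[14] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. *COLT*, 2025.

[15] S. C. Liu, Z. Song, H. Zhang, L. Zhang, and T. Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. *ICALP*, 2023.

[16] O. L. Mangasarian and R. R. Meyer. Nonlinear perturbation of linear programs. *SIAM Journal on Control and Optimization*, 1979.

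[17] M. Massias, A. Gramfort, and J. Salmon. From safe screening rules to working sets for faster Lasso-type solvers. arXiv:1703.07285, 2017.

[18] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

[19] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

[20] A. Yehudayoff. Pointer chasing via triangular discrimination. *Combinatorics, Probability and Computing*, 2020.
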